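\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\rb}{\mathtt{rb}}
\newcommand{\dtv}{d_{\mathsf{tv}}}
\DeclareMathOperator{\Var}{Var}

\title{The Sample Complexity of Symmetry-Aware Marginal Density Estimation for Regular Relational Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many sample points renaming symmetries save, in the worst case, when a joint marginal is estimated in total variation. The query consists of $M$ atoms of a symmetric binary predicate that form a $D$-regular graph on $k$ objects. The domain has $n\gg k^2$ objects, the sample points are independent, and only the invariance of the model is known. The standard estimator needs $\Theta(2^M)$ points. We prove that the symmetry-aware Rao-Blackwell estimator needs
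\[
2^{\,M(1-\lambda/D)_+^2+o(\min\{M,\,k\log k\})},\qquad \lambda=\log_2\big(D\max\{D,\sqrt k\}\big),
\]
and we construct models showing that no estimator improves this exponent. Hence $2^{o(M)}$ points suffice exactly when $D\le(\frac12+o(1))\log_2k$. For the query containing all pairs of $k$ objects the saving is $(k!)^{2+o(1)}$, however large the domain.
\end{abstract}

\section{Introduction}

A relational model without evidence or named constants does not change when its objects are renamed. \citet{niepert} turned such symmetries into an estimator of marginal densities that replaces each sample point by its entire orbit. By the Rao-Blackwell theorem this never increases the mean squared error for independent sample points, and in experiments it lowered the error by orders of magnitude. The estimator applies to marginals of any number of variables. The Rao-Blackwell theorem, however, says neither how much is gained nor whether another use of the same symmetries could gain far more.

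For a single atom no gain can be guaranteed. If either everybody is friends with everybody or nobody is, a sample point carries one bit, and averaging over its orbit changes nothing. We show that large joint marginals behave differently. There the guaranteed gain is at least exponential in the number of objects queried, and its exponent can be computed.

Consider $M$ friendship atoms among $k$ people, arranged as the edges of a hypercube. Their marginal is a table with $2^M$ entries, and the standard estimator needs about that many sample points. Only $2^{o(M)}$ permutations of these people preserve the query, which suggests that symmetry is of little use. On the other hand, a world with $n$ people contains about $n^k$ copies of the query, which suggests a gain that grows without bound. The correct answer is $2^{M/4+o(M)}$ sample points, for all $n\gg k^2$.

We prove a formula of this kind for every regular query graph and a symmetric binary predicate, in the worst case over all invariant models and for independent sample points. The formula depends on the graph only through its order $k$ and its degree $D$. It has one transition at $D=\frac12\log_2k$, where the sample complexity becomes exponential in $M$, and another at $D=\sqrt k$. The lower bound holds for every estimator and every domain size. It comes from models in which some objects are used only to reveal the hidden types of the others. The matching upper bound, for $n\gg k^2$, is attained by the Rao-Blackwell estimator without modification.

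\section{Background}

We fix the setting and recall the tools we use. Logarithms are to base $2$, $h$ is the binary entropy function, $a_+=\max\{a,0\}$, and $[k]=\{1,\dots,k\}$.

\subsubsection*{Renaming Symmetries}

A \emph{world} assigns truth values to the atoms $\mathtt{friends}(u,w)$ of a symmetric irreflexive predicate on the domain $[n]$. The group $\G$ of all permutations of $[n]$ acts on worlds by renaming \citep{bui}, and $s^\G$ is the orbit of the world $s$. A \emph{model} is any $\G$-invariant distribution $P$ on worlds. Further predicates would not affect our results, since the Rao-Blackwell estimator ignores them and the hard models can make them false.

A \emph{query} is a simple $D$-regular graph $H$ on $[k]\subseteq[n]$ with $D\ge1$. Its $M=kD/2$ edges are the atoms of interest. Their assignment space is $\Y=\{0,1\}^{E(H)}$, and $\theta$ is their joint distribution under $P$.

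\subsubsection*{Density Estimation}

Given independent sample points $s_1,\dots,s_N$ from $P$, the standard estimator is the empirical distribution of their restrictions to $H$. The Rao-Blackwell estimator of \citet{niepert} is
\[
\hat\theta^{\rb}_N(y)=\frac1N\sum_{i=1}^NP(y\mid s_i^\G),\qquad y\in\Y,
\]
where $P(y\mid s^\G)$ is the fraction of worlds in $s^\G$ that restrict to $y$. With $\dtv$ the total variation distance, its worst-case risk and the minimax risk are
\[
r^{\rb}(N)=\sup_P\E\,\dtv(\hat\theta_N^{\rb},\theta),\qquad
r^*(N)=\inf_{\hat\theta}\sup_P\E\,\dtv(\hat\theta,\theta).
\]
The infimum ranges over all, possibly randomized, maps from $N$ complete worlds to distributions on $\Y$. Let $N^{\rb}$ and $N^*$ be the least $N\ge1$ for which these risks are at most $\frac12$. For the standard estimator the corresponding number is $\Theta(2^M)$. Indeed, its risk is at most $\frac12\sqrt{2^M/N}$, and at least $1-N2^{-M}$ under the uniform model.

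We use the Efron-Stein inequality in the following form \citep[Theorem 3.1]{blm}. If $Z$ is a square-integrable function of independent variables, and $Z_i$ is any such function that ignores the $i$th variable, then $\Var Z\le\sum_i\E(Z-Z_i)^2$.

\subsubsection*{Kernels}

A \emph{kernel} is a symmetric step function $s:[0,1]^2\to\{0,1\}$. Give each vertex $u$ of $H$ an independent \emph{latent} $x_u$ drawn from the Lebesgue measure $\mu$ on $[0,1]$, and put $y_{uw}=s(x_u,x_w)$ for each edge $uw$. We write $K_s$ for the law of $y\in\Y$. The \emph{row} of $u$ is the vector of values on the edges at $u$.

Every world is a kernel with $n$ equal steps. Comparing sampling with and without replacement, as in \citet{df}, gives
\begin{equation}\label{eq:replace}
\dtv\big(K_s,P(\cdot\mid s^\G)\big)\le k^2/(2n).
\end{equation}

\section{Related Work}

Orbit averaging is analyzed as variance reduction by \citet{niepert} and \citet{cdl}. The closest results on whole distributions are those of \citet{ckrz} and \citet{tj}. For a finite group acting on a continuous sample space, their bounds multiply the effective sample size by the order of the group. In our problem $\G$ does not act on $\Y$, and only $\mathrm{Aut}(H)$ does. An estimator that averages over $\mathrm{Aut}(H)$ needs at least $2^{M-1}/|\mathrm{Aut}(H)|$ points under the uniform model. The gain we find does not depend on $\mathrm{Aut}(H)$. \citet{kwds} bound the error of relational marginals estimated from a subsample of one world. We instead ask how many worlds are needed for the whole table of a growing query.

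Kernels are special graphons. The entropy of graphs sampled from a fixed graphon is studied by \citet{janson} and \citet{hn}, whereas we need bounds that are uniform over all kernels. The competition between the size of a block table and the entropy of the block labels also governs the rates of graphon estimation \citep{glz,glmz}, where the target is a matrix of edge probabilities.

Several of our tools are known. Lemmas~\ref{lem:lower} and~\ref{lem:upper} are versions of the converse and direct arguments for channel resolvability \citep{hv,cuff}. Replacing latent variables by finitely supported ones appears in \citet{rgw} and, through resampling, in \citet{gs}. The distance in Appendix~\ref{app:upper} is the neighborhood distance of \citet{ls}. To our knowledge the exponent, the construction that forces it, and the decomposition that attains it are new.

\section{Symmetry-Aware Sample Complexity}

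\begin{definition}
For a $D$-regular query on $k$ objects let
\[
\lambda=\log\big(D\max\{D,\sqrt k\}\big),\qquad T=M(1-\lambda/D)_+^2,\qquad \Gamma=M-T.
\]
\end{definition}

We have $\frac12\log k\le\lambda\le2\log k$. Minimizing a quadratic shows that
\begin{equation}\label{eq:gamma}
\Gamma=\min_{0\le t\le1}\big(t^2M+(1-t)k\lambda\big),
\end{equation}
with minimizer $t=\min\{1,\lambda/D\}$. It follows that $\frac12\min\{M,k\lambda\}\le\Gamma\le\min\{M,k\lambda\}$. Our main result says that symmetry saves a factor $2^{(1+o(1))\Gamma}$.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$ and let $k\to\infty$. The regular query $H$, its degree $D$, the domain size $n\ge k$, and the number $N\ge1$ of independent sample points may depend arbitrarily on $k$.
\begin{enumerate}
\item[(a)] If $N\le2^{T-\varepsilon\Gamma}$, then $r^*(N)\to1$.
\item[(b)] If $N\ge2^{T+\varepsilon\Gamma}$ and $n/k^2\to\infty$, then $r^{\rb}(N)\to0$.
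\end{enumerate}
In particular, if $n/k^2\to\infty$, then $\log N^*$ and $\log N^{\rb}$ both equal $T+o(\Gamma)$.
\end{theorem}

Substituting the value of $\lambda$ gives three regimes.

\begin{corollary}
Let $n/k^2\to\infty$. For regular queries the following hold for $N^*$, and likewise for $N^{\rb}$.
\begin{enumerate}
\item[(a)] $N^*=2^{o(M)}$ if and only if $\limsup D/\log k\le\frac12$.
\item[(b)] If $D/\log k\to c\in(\frac12,\infty)$, then $\log N^*=\big((1-\frac1{2c})^2+o(1)\big)M$.
\item[(c)] If $D/\log k\to\infty$ and $D=k^{\alpha+o(1)}$, then $2^M/N^*=k^{(\max\{1/2+\alpha,\,2\alpha\}+o(1))k}$.
\end{enumerate}
\end{corollary}

\begin{example}
The hypercube has $D=\log k$, so it needs $2^{M/4+o(M)}$ sample points. For the complete graph on $k$ objects the saving is $(k!)^{2+o(1)}$. Identifying isomorphic assignments accounts for one factor $k!$. All other objects of the domain together contribute one more.
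\end{example}

\section{Hard Symmetric Models}

Estimation is hard if many kernels concentrate on almost disjoint sets of assignments. In a mixture of such kernels, an estimator cannot locate the components it has not seen.

\begin{lemma}\label{lem:lower}
Let $(s,A)$ be a random pair consisting of a kernel and a subset of $\Y$. Suppose that $\E K_s(A)\ge1-\delta$ and that $\Pr[y\in A]\le1/B$ for every fixed $y\in\Y$. Then, for all $n\ge k$,
\[
r^*(N)\ge1-\delta-3\sqrt{N/B}.
\]
\end{lemma}

A first candidate gives each object one of $m$ hidden labels and reads friendships from a random $m\times m$ table. About $M^2/m^2$ pairs of disjoint edges and $kD^2/m$ pairs of adjacent edges read the same entry. Both counts are $O(k)$ once $m\ge2^\lambda$, which explains the definition of $\lambda$. An assignment then displays almost $M$ independent bits of the table. The unknown labels cost $k\lambda$ bits, so we obtain $\log B\approx M-k\lambda$.

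This is optimal for $D\gg\log k$, but it gives nothing for $D\le2\lambda$. To do better we turn a fraction $t=\lambda/D$ of the objects into \emph{probes}, which have few possible labels. Every other object has about $\lambda$ probes among its neighbors, and its edges to them almost determine its label. The labels now cost next to nothing, and the $(1-t)^2M=T$ edges that avoid the probes still display independent bits. Appendix~\ref{app:lower} proves Theorem~\ref{thm:main}(a) in this way.

\section{Optimality of the Rao-Blackwell Estimator}

For the upper bound it suffices to find one distribution that approximately dominates every $K_s$. This distribution occurs only in the analysis.

\begin{lemma}\label{lem:upper}
Let $Q$ be a distribution on $\Y$ such that $K_s\{y:K_s(y)>BQ(y)\}\le\delta$ for every kernel $s$. Then
\[
r^{\rb}(N)\le\delta+\tfrac12\sqrt{B/N}+k^2/n.
\]
\end{lemma}

If the rows of a kernel usually take one of $L$ values, we can imitate the kernel by a table with not many more than $L^2$ entries. The distribution $Q$ can afford to guess this table as long as $L$ is well below $\sqrt k$. A row has $D$ bits, which is the source of the threshold $D=\frac12\log k$.

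\begin{lemma}\label{lem:table}
For every subgraph $F$ of $H$, integer $R\ge1$, and $\rho\in(0,\frac12]$, there is a distribution $Q_F$ on $\{0,1\}^{E(F)}$ with the following property. Let $s$ be any kernel, draw the latents independently from any distribution $\nu$ on $[0,1]$, and let $K$ be the law of the assignment $y_F$ to the edges of $F$. Suppose each vertex of $F$ has a list of at most $L$ candidates for its row in $F$, depending only on the latents of its neighbors. Suppose the expected number of vertices whose row is not on their list is at most $\delta k$. Then
\[
\log\frac{K(y_F)}{Q_F(y_F)}\le(D^2+1)^2R^2+2Mh(\rho)+\log k,
\]
except with probability at most $2(\delta+\sqrt{L/R})/\rho+1/k$.
\end{lemma}

Rows that are hard to predict help for the opposite reason: they make $K_s(y)$ small.

\begin{definition}
Fix a kernel $s$. For a vertex $u$ and a set $W$ of its neighbors, the \emph{surprise} of $u$ on $W$ is
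\[
\sigma_u[W]=-\log\mu\{x:s(x,x_w)=s(x_u,x_w)\text{ for all }w\in W\}.
\]
For measurable $S\subseteq[0,1]$, let $\sigma_u(S)$ be the surprise of $u$ on those neighbors whose latents lie in $S$, and let $\bar\sigma_S(x)=\E[\sigma_u(S)\mid x_u=x]$.
\end{definition}

The surprise is nonnegative and increases with $W$. Since $H$ is regular, $\bar\sigma_S$ does not depend on $u$.

\begin{lemma}\label{lem:surprise}
For every kernel and all measurable $S'\subseteq S\subseteq[0,1]$:
\begin{enumerate}
\item[(a)] $\E\big(\sigma_u(S)-\bar\sigma_S(x_u)\big)^2\le3D$.
\item[(b)] If $j$ is the number of neighbors of $u$ with latents in $S\setminus S'$, then $\Pr[\sigma_u(S)-\sigma_u(S')>j+b]\le2^{-b}$ for all $b\ge0$.
\end{enumerate}
\end{lemma}

For $D=\Theta(\log k)$ we combine the two effects by peeling the latent space, much as one finds the core of a graph. We repeatedly remove latents whose surprise on the remaining set is nearly $\lambda$ or more, until a core of some measure $t$ is left. Each removed vertex saves about $\lambda$ bits, and Lemma~\ref{lem:table} saves one bit on each of the roughly $t^2M$ edges within the core. The total is the expression minimized in~\eqref{eq:gamma}. For larger $D$ we show that either almost all rows are surprising or many edges repeat the values of others. Appendix~\ref{app:upper} gives the proof.

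The upper bound carries over to sample points from a Markov chain. Only the quotient chain on the orbits matters.

\begin{corollary}\label{cor:mcmc}
Let the sample points be consecutive states of a stationary chain that is reversible with respect to $P$ and has $\G$-invariant transition probabilities. Suppose its quotient chain has spectral gap at least $\gamma\in(0,1]$, where $\log(1/\gamma)=o(\Gamma)$. Then Theorem~\ref{thm:main}(b) continues to hold.
\end{corollary}

\section{Discussion}

For regular queries on large domains, the Rao-Blackwell estimator extracts all that renaming symmetries can guarantee, up to lower-order terms in the logarithm of the saving. Below degree $\frac12\log k$ the saving removes the exponential dependence on the number of atoms, even if the query has no symmetries of its own. At no degree and no domain size does the worst-case saving exceed $(k!)^{2+o(1)}$.

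The results are asymptotic, and they count sample points rather than running time. The hard models are mixtures with many components, so the lower bound leaves room for estimators that exploit a short list of formulas or known weights. We have not determined the exponent for irregular queries, for predicates of higher arity, or for domains with $n=O(k^2)$.

\appendix

\section{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
A kernel $s$ defines a model $P_s$: give the $n$ objects independent uniform latents, and make $u\ne w$ friends if $s(x_u,x_w)=1$. Its marginal on $H$ is $K_s$.

We may assume $N<B$. Let $N'=\lceil\sqrt{NB}\rceil$, draw independent copies $(s_j,A_j)_{j\le N'}$ of $(s,A)$, and let $P$ be the uniform mixture of the $P_{s_j}$. Generate the sample points by first drawing $N$ indices. Let $A'$ be the union of the $A_j$ whose index was not drawn. Given the indices, these unused pairs are independent of any estimate $\hat\theta$. Therefore
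\[
\E\,\theta(A')\ge(1-N/N')(1-\delta),\qquad \E\,\hat\theta(A')\le N'/B\le2\sqrt{N/B}.
\]
Since $\dtv(\hat\theta,\theta)\ge\theta(A')-\hat\theta(A')$, the risk averaged over the choice of $P$ is at least $1-\delta-3\sqrt{N/B}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:lower}

\begin{proof}
By passing to subsequences we may assume $D/\lambda\to c\in[0,\infty]$. If $c\le1$, then $T=o(\Gamma)$ and the hypothesis fails for large $k$. So let $c>1$, in which case $\Gamma=\Theta(k\lambda)$. It suffices to satisfy Lemma~\ref{lem:lower} with $\delta=o(1)$ and $\log B=T-o(k\lambda)$.

\emph{The kernel.} Put $m=\lceil2^\lambda\rceil$. Let $t=\lambda/D$ if $c<\infty$, and $t=0$ if $c=\infty$. With probability $t$ a vertex is a probe, with a uniform label in $[D^2]$. Otherwise it is \emph{ordinary}, with a uniform label in $[m]$. Let $\Phi$ be a uniformly random symmetric binary $m\times m$ table, and let $\Psi$ be an independent uniformly random binary $m\times D^2$ table. Edges between ordinary vertices are read from $\Phi$, edges between an ordinary vertex and a probe are read from $\Psi$, and edges between probes are $0$. Representing the labels by intervals gives a random kernel $s$.

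\emph{The set.} Given a labeling of $[k]$, the \emph{list} of an ordinary vertex consists of the labels in $[m]$ that would produce the same values on its edges to probes. Put $V=k\lambda^{3/4}$ if $c<\infty$, and $V=k\log m$ if $c=\infty$. A labeling is \emph{good} if
\begin{enumerate}
\item[(i)] it reads at least $(1-t)^2M-k\lambda^{3/4}$ distinct entries of $\Phi$, indexed by unordered pairs, and
\item[(ii)] the product of its list sizes is at most $2^V$.
\end{enumerate}
Goodness depends on $\Psi$ but not on $\Phi$. Let $A$ be the set of assignments produced by good labelings.

\emph{Most labelings are good.} The number of edges between ordinary vertices is $M$ if $c=\infty$. Otherwise it has mean $(1-t)^2M$ and variance at most $2DM=O(k\log^2k)$. Since $m\ge D^2$ and $m^2\ge kD^2$, the expected number of pairs of edges that read the same entry of $\Phi$ is at most
\[
\frac{kD^2}{2}\cdot\frac1m+\frac{M^2}2\cdot\frac2{m^2}\le k.
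\]
By the inequalities of Chebyshev and Markov, (i) holds with probability $1-o(1)$.

Condition (ii) is automatic if $c=\infty$. Otherwise, let an ordinary vertex have $j$ distinct probe labels among its neighbors. Averaged over $\Psi$, its list has size $1+(m-1)2^{-j}\le1+2^{\lambda-j}$. By Jensen's inequality the logarithm of this size has mean at most $1+(\lambda-j)_+$. The number of probe neighbors is binomial with mean $\lambda$, and the expected number of pairs of them with equal labels is below $1$. Thus $\E(\lambda-j)_+\le\sqrt\lambda+1$. The logarithm of the product in (ii) therefore has mean at most $k(\sqrt\lambda+2)=o(V)$. Markov's inequality now gives $\E K_s(A)=1-o(1)$.

\emph{A fixed $y$ is rarely in $A$.} Fix $\Psi$, the set of probes, and their labels. All labelings that extend this choice and agree with $y$ on the edges at probes have the same lists, and each ordinary label belongs to its own list. By (ii), at most $2^V$ of these labelings are good. By (i), each good one produces $y$ with probability at most $2^{-(1-t)^2M+k\lambda^{3/4}}$ over $\Phi$.

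If $c<\infty$, there are $(D^2+1)^k=2^{o(k\lambda)}$ choices of probes and probe labels, and $(1-t)^2M=T$. If $c=\infty$, there are no probes, and $M-V=M-k\lambda-O(k)=T-o(k\lambda)$. In both cases a union bound yields $\Pr[y\in A]\le2^{-T+o(k\lambda)}$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:upper} and Corollary~\ref{cor:mcmc}}

\begin{proof}
By invariance, $\theta=\E P(\cdot\mid s^\G)$ for $s\sim P$. By~\eqref{eq:replace}, at a cost of $k^2/n$ we may instead bound the distance between $\frac1N\sum_iK_{s_i}$ and $\E K_s$. Let $K'_s(y)=K_s(y)$ if $K_s(y)\le BQ(y)$, and $K'_s(y)=0$ otherwise. The remainder $K_s-K'_s$ has mass at most $\delta$ and contributes at most $\delta$ to the distance. Since $\Var K'_s(y)\le BQ(y)\,\E K'_s(y)$, the Cauchy-Schwarz inequality gives
\[
\sum_y\E\Big|\frac1N\sum_iK'_{s_i}(y)-\E K'_s(y)\Big|\le\sum_y\sqrt{\frac{BQ(y)\,\E K'_s(y)}N}\le\sqrt{\frac BN}.
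\]
This proves the lemma.

For the corollary, note that $K'_s(y)$ depends only on the orbit of $s$. Expand it in eigenfunctions of the quotient chain. Compared with independent sampling, the variance of the average of a nonconstant eigenfunction with eigenvalue $a$ is multiplied by
\[
1+2\sum_{i=1}^{N-1}(1-i/N)a^i\le\max\Big\{1,\frac{1+a}{1-a}\Big\}\le\frac2\gamma.
\]
So the lemma holds with $\gamma N/2$ in place of $N$. The proof of Theorem~\ref{thm:main}(b) uses the sample points only through this lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:table}}

\begin{proof}
Color $F$ greedily with $\chi=D^2+1$ colors so that distinct vertices at distance at most two have different colors. A symmetric binary table indexed by $[\chi]\times[R]$ defines a distribution on $\{0,1\}^{E(F)}$: each vertex of color $i$ independently picks a uniform index in $\{i\}\times[R]$, and the edges are read from the table. To draw from $Q_F$, pick a uniform table, draw an assignment from it, and move to a uniform point of the Hamming ball of radius $\rho M$ around that assignment. There are at most $2^{\chi^2R^2}$ tables, and the ball has size $b\le2^{Mh(\rho)}$.

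\emph{Some table is close to $K$.} For distributions on $\{0,1\}^{E(F)}$ let $d_W$ be the least expected Hamming distance over all couplings. This is a metric. For each color, independently draw a codebook of $R$ independent points from $\nu$. Given the codebooks, let $K^i$ be the law of the assignment when the vertices of colors at most $i$ draw their latents independently and uniformly from the codebook of their color, and all other vertices draw from $\nu$. Then $K^0=K$, and $K^\chi$ is the distribution of a table.

To couple $K^{i-1}$ and $K^i$, use the same latents outside color $i$. Given these latents, the rows of the vertices $u$ of color $i$ are independent and occupy disjoint sets of edges. Call their laws $\pi_u$ under $K^{i-1}$ and $\hat\pi_u$ under $K^i$. Coupling them optimally costs at most $D\sum_u\dtv(\pi_u,\hat\pi_u)$.

Now average over the codebooks as well. The neighbors of $u$ have pairwise different colors, none equal to $i$. Their latents are therefore independent draws from $\nu$, and they are independent of codebook $i$. Given these latents, $\hat\pi_u$ is the empirical distribution of $R$ independent draws from $\pi_u$. By Cauchy-Schwarz, the rows on the list of $u$ contribute at most $\frac12\sqrt{L/R}$ to $\E\,\dtv(\pi_u,\hat\pi_u)$. The other rows contribute at most their total probability. Summing over all colors gives
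\[
\E\,d_W(K,K^\chi)\le Dk\big(\delta+\sqrt{L/R}\big)=2M\big(\delta+\sqrt{L/R}\big).
\]
Hence there are a table with distribution $K'$ and a coupling of $y\sim K$ with $y'\sim K'$ in which $y$ and $y'$ are within distance $\rho M$, except with probability at most $2(\delta+\sqrt{L/R})/\rho$. Call such pairs \emph{close}.

\emph{From distance to likelihood.} For a close pair, $Q_F(y)\ge2^{-\chi^2R^2}K'(y')/b$. Moreover,
\[
\E\Big[\mathbb I_{\{\text{close}\}}\frac{K(y)}{K'(y')}\Big]=\sum_{(y,y')\text{ close}}\Pr(y\mid y')K(y)\le b.
\]
So the probability that the pair is close and $K(y)>kbK'(y')$ is at most $1/k$. Outside the two exceptional events, $K(y)/Q_F(y)\le2^{\chi^2R^2}b^2k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:surprise}}

\begin{proof}
Condition on the latents of the neighbors of $u$, and let $W'\subseteq W$. The increment $\sigma_u[W]-\sigma_u[W']$ is minus the logarithm of the conditional probability of the bits $(y_{uw})_{w\in W\setminus W'}$ given the bits $(y_{uw})_{w\in W'}$. Hence $\E\,2^{\sigma_u[W]-\sigma_u[W']}\le2^{|W\setminus W'|}$, and Markov's inequality gives (b).

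If $|W\setminus W'|\le1$, the increment has second moment at most $2\max_{0<p\le1}p\log^2p<3$. For (a), apply the Efron-Stein inequality conditionally on $x_u$, comparing $\sigma_u(S)$ with the value obtained by ignoring one neighbor. After averaging over $x_u$, each of the $D$ terms is at most $3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:upper}

We first record that conditioning rarely makes an outcome much less likely. Let $Y_1,\dots,Y_j$ be discrete random variables, and let $\xi_i$ be a random variable that determines $Y_1,\dots,Y_{i-1}$. With all probabilities evaluated at the realized values,
\begin{equation}\label{eq:chain}
\log\Pr(Y_1,\dots,Y_j)\le\sum_{i=1}^j\log\Pr(Y_i\mid\xi_i)+\Delta,\qquad\Delta\ge0,\quad\E\Delta\le j.
\end{equation}
Indeed, each ratio $\Pr(Y_i\mid Y_1,\dots,Y_{i-1})/\Pr(Y_i\mid\xi_i)$ has mean at most $1$. Since $\log z\le z$, we can take $\Delta$ to be the sum of these ratios.

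\begin{proof}
We again assume $D/\lambda\to c\in[0,\infty]$. For each small fixed $\eta>0$ we construct a distribution $Q$ such that, for every kernel $s$ and $y\sim K_s$,
\begin{equation}\label{eq:goal}
\log\frac{K_s(y)}{Q(y)}\le T+O(h(\eta))\,\Gamma\quad\text{with probability at least }1-128\eta-o(1).
\end{equation}
Constants in $O(\eta)$ and $O(h(\eta))$ depend only on $c$. Other asymptotic terms may depend on $\eta$, and all are uniform in $s$. Given~\eqref{eq:goal}, Lemma~\ref{lem:upper} yields $\limsup r^{\rb}(N)\le128\eta$ for all sufficiently small $\eta$, which proves the claim.

\medskip\noindent\textbf{Case 1: $c=0$.}
For large $k$ we have $D\le\frac14\log k$, $T=0$, and $\Gamma=M\ge k/2$. Apply Lemma~\ref{lem:table} with $F=H$, $\nu=\mu$, $L=2^D\le k^{1/4}$, $\delta=0$, $R=\lceil k^{1/3}\rceil$, and $\rho=\eta$. This gives~\eqref{eq:goal} for $Q=Q_H$.

\medskip\noindent\textbf{Case 2: $0<c<\infty$.}
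Here $D=\Theta(\log k)$ and $\lambda=(\frac12+o(1))\log k$, and both $M$ and $\Gamma$ are $\Theta(k\lambda)$. Put
\[
L=2^{(1-2\eta)\lambda},\qquad R=\lceil2^{(1-\eta)\lambda}\rceil,\qquad\rho=\eta.
\]
Then $L/R=o(1)$ and $(D^2+1)^2R^2=o(k)$. To draw from $Q$, choose a uniform subset of $[k]$, draw the edges of the induced subgraph $F$ from $Q_F$, and draw all other edges uniformly.

\emph{Peeling.} Fix $s$ and start with $S_0=[0,1]$. Given $S_i$, let
\[
U_i=\{x\in S_i:\bar\sigma_{S_i}(x)\ge(1-3\eta)\lambda\}.
\]
If $\mu(U_i)\ge\eta$, obtain $S_{i+1}$ from $S_i$ by removing a subset of $U_i$ of measure exactly $\eta$, which we call \emph{layer} $i$. Otherwise stop. The process stops at some index $J\le1/\eta$. Define the \emph{core} $C=S_J\setminus U_J$ and put $t=\mu(C)$. The layers have total measure at least $1-t-\eta$.

Let $\tau$ record, for each vertex, which of the layers, $U_J$, or $C$ contains its latent. Given $\tau$, the latents are independent and uniform on their parts. Let $F$ be the subgraph induced by the core vertices. Its number $f$ of edges has mean $t^2M$ and variance at most $2DM$, so $f=t^2M+o(M)$ with probability $1-o(1)$. By the definition of $Q$,
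\begin{equation}\label{eq:Q}
\log Q(y)\ge\log Q_F(y_F)-(M-f)-k.
\end{equation}

Call a vertex $u$ \emph{typical} if the following hold.
\begin{itemize}
\item For all $i\le J$, we have $|\sigma_u(S_i)-\bar\sigma_{S_i}(x_u)|\le\eta\lambda$.
\item For all $i<J$, we have $\sigma_u(S_i)-\sigma_u(S_{i+1})\le2\eta D+\eta\lambda$.
\end{itemize}
The number of neighbors of $u$ in a given layer is binomial with mean $\eta D\to\infty$, and $D=o(\lambda^2)$. By Lemma~\ref{lem:surprise} and Chebyshev's inequality, the expected number of atypical vertices is $o(k)$.

\emph{The core.} A typical core vertex satisfies $\sigma_u(C)\le\sigma_u(S_J)\le\log L$. Let the list of a core vertex $u$ consist of those rows in $F$ that are produced by a set of latents $x_u$ of $\mu$-measure at least $1/L$. There are at most $L$ such rows, and the row of a typical core vertex is among them. With probability $1-o(1)$ over $\tau$, the conditional expected number of atypical vertices is $o(k)$. Then Lemma~\ref{lem:table} applies conditionally on $\tau$, with $\nu$ uniform on $C$ and $\delta=o(1)$. So with probability $1-o(1)$,
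\begin{equation}\label{eq:core}
\log\Pr(y_F\mid\tau)\le\log Q_F(y_F)+2Mh(\eta)+o(k).
\end{equation}
This is trivial if there are no core vertices.

\emph{The layers.} For a vertex $u$ in layer $i$, let $Y_u$ consist of the values on its edges to vertices with latents in $S_{i+1}$. Given $\tau$, order the blocks by starting with $y_F$ and continuing with the $Y_u$ in order of decreasing layer. No block before $Y_u$ contains an edge at $u$, so these blocks are determined by the latents other than $x_u$. Since a layer has measure $\eta$,
\[
\Pr\big(Y_u\mid\tau,(x_w)_{w\ne u}\big)\le2^{-\sigma_u(S_{i+1})}/\eta.
\]
If $u$ is typical, then $\sigma_u(S_{i+1})\ge(1-5\eta)\lambda-2\eta D=(1-O(\eta))\lambda$. With probability $1-o(1)$, the layers contain at least $(1-t-\eta)k-o(k)$ typical vertices.

Apply~\eqref{eq:chain} once to pass from $K_s(y)$ to $\Pr(y\mid\tau)$, which is at most the conditional probability of the blocks. Apply it again, conditionally on $\tau$, to the blocks. The error terms have total mean $O(k)$, so they are $o(k\lambda)$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
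\begin{equation}\label{eq:layers}
\log K_s(y)\le\log\Pr(y_F\mid\tau)-(1-t)k\lambda+O(\eta)k\lambda.
\end{equation}
Combining \eqref{eq:Q}, \eqref{eq:core}, and \eqref{eq:layers} gives
\[
\log\frac{K_s(y)}{Q(y)}\le M-t^2M-(1-t)k\lambda+O(h(\eta))k\lambda,
\]
and~\eqref{eq:goal} follows from~\eqref{eq:gamma}.

\medskip\noindent\textbf{Case 3: $c=\infty$.}
Here $D/\log k\to\infty$, $\Gamma\sim k\lambda$, and $T\ge M-k\lambda$. Put $m=\lceil2^{(1-\eta)\lambda}\rceil$. For a kernel $s$ define the pseudometric
\[
d(x,x')=\mu\{z:s(x,z)\ne s(x',z)\}.
\]
Call $x$ \emph{crowded} if its closed ball of radius $\eta^2$ has measure at least $1/m$. We split the kernels into two classes and give one distribution for each. Their average serves as $Q$, at a cost of one bit.

\smallskip
\emph{Class 1: the crowded points have measure less than $\eta$.} We use the uniform distribution. In a random order of the vertices, the number of earlier neighbors of a vertex is uniform on $\{0,\dots,D\}$. For large $k$ we can therefore fix an order in which at least $(1-2\eta)k$ vertices $u$ have a set $W_u$ of earlier neighbors with $|W_u|\ge\eta D$. For such a vertex, if $x_u$ is not crowded,
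\[
\E\big[2^{-\sigma_u[W_u]}\mid x_u\big]=\int_0^1\big(1-d(x,x_u)\big)^{|W_u|}\,dx\le\frac1m+(1-\eta^2)^{\eta D}\le\frac2m.
\]
So $\sigma_u[W_u]\ge(1-2\eta)\lambda$, except with conditional probability at most $2^{1-\eta\lambda}$. With probability $1-o(1)$, this bound holds for at least $(1-3\eta-o(1))k$ vertices. Apply~\eqref{eq:chain}, with $Y_u$ the values on the edges from $u$ to $W_u$ and $\xi_u$ the earlier latents. We obtain $\log K_s(y)\le-(1-5\eta)k\lambda$ with probability $1-o(1)$, which gives~\eqref{eq:goal}.

\smallskip
\emph{Class 2: the crowded points have measure at least $\eta$.} Choose a maximal set of crowded points at pairwise distances greater than $2\eta^2$. Their balls of radius $\eta^2$ are disjoint. Add every crowded point outside these balls to the ball of a center within distance $2\eta^2$. The resulting disjoint sets cover the crowded points, and each has measure at least $1/m$ and diameter at most $4\eta^2$. Cut them into \emph{cells} of measure exactly $1/m$, discarding at most half of each. The cells have total measure at least $\eta/2$.

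If the endpoints of an edge lie in two different cells, we call this unordered pair of cells its \emph{type}. An edge is \emph{repeated} if another edge has the same type. Let $Z$ be the number of edges that have a type, minus the number of types that occur. The number of repeated edges lies between $Z$ and $2Z$. We claim that
\begin{equation}\label{eq:Z}
Z\ge64k\lambda\quad\text{with probability }1-o(1).
\end{equation}

An edge $uw$ has a type with probability at least $\eta^2/8$ for large $k$. Condition on the cells of $u$ and $w$. Another neighbor of $u$ falls into the cell of $w$ with probability $\Omega(\min\{1,D/m\})$. If $m<D$, this shows $\E Z=\Omega(M)$. If $D\ge\sqrt k$, then $2^\lambda=D^2$, and it shows
\begin{equation}\label{eq:EZ}
\E Z=\Omega\big(\min\{M,k2^{\eta\lambda}\}\big).
\end{equation}
In the remaining case $D<\sqrt k$ and $m\ge D$. Let $X$ count the edges that avoid $u$ and $w$ and have the type of $uw$. Under the same conditioning, $\E X\ge M/m^2$ and $\E X^2\le\E X\,(1+2D/m+\E X)$. Therefore $\Pr[X>0]\ge(\E X)^2/\E X^2=\Omega(\min\{1,M/m^2\})$. Since now $M^2=k4^\lambda/4$, we obtain~\eqref{eq:EZ} again. In all cases $\E Z/(k\lambda)\to\infty$.

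Deleting the edges at $u$ lowers $Z$ by at most the number $a_u\le D$ of repeated edges at $u$, and $\sum_ua_u\le4Z$. The Efron-Stein inequality gives $\Var Z\le4D\,\E Z=o((\E Z)^2)$. This proves~\eqref{eq:Z}.

The \emph{pattern} of the latents records which vertices lie in no cell and which vertices share a cell, without naming the cells. It determines which edges have the same type. Pair up edges of equal type by a fixed rule that depends only on the pattern, leaving at most one edge of each type unpaired. This yields $p\ge Z/2$ disjoint pairs.

Condition on the pattern, and consider a pair $uw,u'w'$ in which $u,u'$ share a cell and $w,w'$ share a cell. The cells have equal measure. So given $x_u$ and $x_{u'}$, the latent $x_w$ is uniform on the union of the other cells, which has measure at least $\eta/4$. Hence
\[
\Pr[s(x_u,x_w)\ne s(x_{u'},x_w)]\le\frac{4\eta^2}{\eta/4}=16\eta.
\]
The same bound holds for $s(x_{u'},x_w)\ne s(x_{u'},x_{w'})$, so $\Pr[y_{uw}\ne y_{u'w'}]\le32\eta$. By Markov's inequality, at most $p/4$ pairs disagree, except with probability at most $128\eta$.

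Let $A\subseteq\Y$ consist of the assignments that have at most $p/4$ disagreeing pairs for some pattern with $p\ge32k\lambda$. This set does not depend on $s$, and we have shown that $K_s(A)\ge1-128\eta-o(1)$. There are at most $(k+1)^k\le2^{3k\lambda}$ patterns. By Hoeffding's inequality, each contributes at most $2^Me^{-p/8}\le2^{M-4k\lambda}$ assignments. Thus $|A|\le2^{M-k\lambda}\le2^T$. Since $K_s(y)\le1$, the uniform distribution on $A$ satisfies~\eqref{eq:goal} for all kernels of this class.
\end{proof}

\end{document}
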